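# The minimax risk of main effects in low-rank models for mixed and incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $m_1\times m_2$ data frame of numeric, count and categorical variables, each cell being observed with probability $p$. Its natural parameters are the sum of main effects and an incoherent interaction of bounded rank and arbitrary strength. We determine the minimax risk of a main effect acting on $n$ observations. Let $\Lambda=p\sqrt{m_1m_2}$. The Cramér–Rao bound is attained when $n\ll\Lambda^2$. When $\Lambda^k\ll n\ll\Lambda^{k+1}$, the exact asymptotic risk is instead the Bhattacharyya bound of order $k$. For variables with $K+1$ categories this sequence stops at $k=K$, and beyond it the risk is $\Lambda^{-(K+1)}$ up to logarithmic factors. The upper bounds are attained in polynomial time.

## 1 Introduction

Medical registries record many variables on patients treated in different hospitals. Some variables are numeric, others are counts or yes/no answers, and many entries are missing. The quantity of interest is often the effect of a hospital on one variable, or on a whole group of variables. The latent traits of the patients are then a nuisance. The same situation arises in ecology, where species and site effects must be separated from their interaction.

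Robin, Klopp and Moulines [2018] proposed a model for such data, developed further in Robin et al. [2020]. The entries of $Y\in\mathbb R^{m_1\times m_2}$ are independent, with

$$Y_{ij}\sim P_{j,X^0_{ij}},\qquad P_{j,x}(dy)=e^{xy-g_j(x)}h_j(dy),\qquad X^0=\sum_l\alpha^0_lU_l+L^0. \tag{1}$$

The $U_l$ are known, $L^0$ has low rank, and $Y_{ij}$ is observed when a Bernoulli variable $\omega_{ij}$ equals one. We take $L^0$ orthogonal to all the $U_l$, so that a main effect is a linear functional of $X^0$, typically an average over a block of cells.

These papers obtain near-optimal rates for $L^0$ but leave the rate for $\alpha^0$ open. With $s$ nonzero effects and hospitals of common size $n_h$, Robin, Klopp and Moulines bound $\|\hat\alpha-\alpha^0\|_2^2$ from above by $s/p$ and from below by $s/n_h$. The upper bound does not decrease with $n_h$, and the zero estimator also satisfies it.

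Finer results for nonlinear low-rank models concern entrywise estimation [Chen and Li, 2022] and inference [Chen, Fernández-Val and Weidner, 2021; Huang and Gu, 2026; Xu et al., 2026]. They rely on lower bounds on the singular values of the low-rank part. Zhu [2019] and Armstrong, Weidner and Zeleneev [2022] remove this condition for regression coefficients in linear panels. To our knowledge, the minimax risk of the main effects in (1) was not known for discrete variables.

We make two contributions. First, we turn the data into a matrix $\tilde X$ whose linear functionals behave like sums of independent terms. Its bias is of order $\Lambda^{-(k+1)/2}$, where $\Lambda=p\sqrt{m_1m_2}$ and $k$ is any fixed order smaller than the number of values of the variable. No lower bound on the singular values is needed, and the frame may be very unbalanced. This gives the parametric rate for every effect in the multilevel and log-linear examples of Robin, Klopp and Moulines.

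Second, we prove matching lower bounds, with exact constants in the parametric range. An interaction with entries smaller than $\Lambda^{-1/2}$ may create no detectable dependence between cells. It still replaces the law of each cell by a mixture, and every moment of the mixing law that exceeds the standard error becomes a nuisance parameter. With $k$ such moments, the price is the bound of order $k$ of Bhattacharyya [1946]. A variable with $K+1$ values can identify only $K$ moments, so the parametric rate is eventually lost.

Several ingredients are borrowed. Bhattacharyya's polynomials were used to correct incidental parameter bias by Waterman and Lindsay [1996] and Bonhomme, Jochmans and Weidner [2024]. Higher-order corrections by U-statistics and sample splitting appear in Robins et al. [2008] and Koltchinskii and Li [2023]. The use of other columns as instruments goes back to Holtz-Eakin, Newey and Rosen [1988], and the scale $\Lambda$ is familiar from linear subspace estimation [Cai et al., 2021]. Our pilot combines a criterion of Lafond [2015] with row and column refits, as in Chen and Li [2022]. The lower bounds combine moment matching [Lepski, Nemirovski and Spokoiny, 1999] with a second moment computation for planted models [Banks et al., 2018].

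Section 2 gives the assumptions, the estimator and the results. Section 3 treats examples. Section 4 and the appendices contain the proofs. We use the following notation.

- $m=m_1\wedge m_2$, $d=m_1+m_2$, $T=pm$, $\Lambda=p\sqrt{m_1m_2}$ and $\eta=\Lambda^{-1/2}$.
- $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator, nuclear, Frobenius and entrywise maximum norms. We set $\sigma(A)=\|A\|_F/\sqrt p+\|A\|_\infty/p$.
- $\operatorname{Ave}$ is an arithmetic mean, and $\|v\|_I^2=\operatorname{Ave}_{i\in I}v_i^2$.
- $C$ and $c$ are positive constants depending only on the quantities declared fixed below. All statements are for $d$ large enough, and limits are taken as $d\to\infty$.
- $Z\prec\phi$ means that $(\mathbb E|Z|^q)^{1/q}\le(q\log d)^C\phi$ for all $q\ge2$. This relation is preserved by products, conditional expectations and maxima of $d^C$ terms. It implies $|Z|\le(\log d)^C\phi$ with probability at least $1-d^{-\log d}$.

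## 2 Assumptions and main results

Fix $a>0$, an integer $r\ge1$, $\mu\ge3(r+1)$ and $\nu\in(0,1)$.

**H 1.** *The families $(P_{j,x})_x$ are taken from a fixed finite list of nondegenerate exponential families. The interval $[-a,a]$ lies in the interior of each natural parameter space.*

We write $K_j+1\in\{2,3,\dots,\infty\}$ for the number of points in the support of $h_j$.

**H 2.** *The $\omega_{ij}$ are independent Bernoulli variables with known mean $p$, independent of $Y$, and $pm\ge d^{\nu}$.*

**H 3.** *$X^0$ belongs to the set $\mathcal X$ of matrices $X_{ij}=\rho_i+\beta_j+L_{ij}$ with $\|X\|_\infty\le a$ and the following property. The columns of $L$ lie in a subspace $\mathcal V_1$ and its rows in a subspace $\mathcal V_2$. Each subspace contains the constants, has dimension at most $r+1$, and its elements satisfy $\|v\|_\infty^2\le\mu\operatorname{Ave}v^2$.*

The subspaces are unknown. For a doubly centered $L$ of rank $r$, **H** 3 is the usual incoherence condition. The singular values of $L$ may be arbitrarily small, and $\rho$ and $\beta$ may be sparse. After centering $\beta$ and the rows of $L$, we may assume $\|\rho\|_\infty\le a$. Incoherence is not assumed by Robin, Klopp and Moulines, but Proposition 1 shows that it cannot simply be dropped.

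We recall Bhattacharyya's construction, omitting the index $j$. Let $p_z(y)=e^{zy-g(z)}$ and $b_l(y,z)=\partial_z^lp_z(y)/p_z(y)$, a monic polynomial of degree $l$ in $y$. For $k\le K$, the matrix $\Gamma_k(z)=(\mathbb E_z[b_lb_{l'}])_{1\le l,l'\le k}$ is invertible. Define

$$S_k(y,z)=z+\sum_{l=1}^k(\Gamma_k(z)^{-1})_{1l}\,b_l(y,z),\qquad B_k(z)=(\Gamma_k(z)^{-1})_{11},\qquad B_k^*=\max_{|z|\le a}B_k(z).$$

For $1\le l\le k$, the $l$-th derivative of $x\mapsto\mathbb E_xS_k(Y,z)$ at $z$ is $\mathbb E_z[S_kb_l]=1_{\{l=1\}}$. Hence, for $x,z\in[-a,a]$,

$$|\mathbb E_xS_k(Y,z)-x|\le C|x-z|^{k+1},\qquad \operatorname{Var}_zS_k(Y,z)=B_k(z). \tag{2}$$

The sequence $B_k$ is nondecreasing, and $B_1=1/g''$ is the Cramér–Rao bound.

**The estimator.** Fix $\bar k$ and choose orders $1\le k_j\le K_j\wedge\bar k$. We assume $m_1\ge m_2$. Otherwise we transpose the frame, since the construction and its analysis allow the family and the order to depend on the cell. Set

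$$Q=\bar k+\lceil2(\bar k+1)/\nu\rceil,\qquad t^*=\lceil\log_2(2/\nu)\rceil,\qquad G_0=0,\qquad G_{t+1}=2+3QG_t,$$

and let $G=QG_{t^*}+t^*+2$, $C_0=4G\mu$ and $C_1=(1+2C_0)^2$.

Assign the rows to $G$ groups independently and uniformly at random, and do the same for the columns. Return zero if some group has less than half its expected size. Draw independent Rademacher signs $\epsilon_i$. Each block, formed by one row group and one column group, is estimated as follows. The groups named in Steps 1–3 are chosen among those that do not define the block.

*Step 1: pilot.* Let $\bar g_j$ equal $g_j$ on $[-a,a]$, continued outside with constant second derivative. To *fit* a convex set to some cells means to minimize over it the sum of $\bar g_j(x_{ij})-p^{-1}\omega_{ij}Y_{ij}x_{ij}$ on these cells. Choose a row group $I_0$ and a column group $J_0$.

- Fit $\{x:\|x\|_\infty\le a,\ \|x\|_*\le a\sqrt{(r+2)|I_0||J_0|}\}$ to $I_0\times J_0$. Call the result $\hat X$.
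- For $j\notin J_0$, fit to $I_0\times\{j\}$ the vectors $i\mapsto c+\operatorname{Ave}_{l\in J_0}w_l\hat X_{il}$ with $\|w\|_\infty\le C_0$, $\operatorname{Ave}w=1$ and $|c|\le a(1+C_0)$. Call the coefficients $(\check c_j,\check w_j)$.
- For $i\notin I_0$, perform the transposed fit to $\{i\}\times J_0$. Call the fitted vector $(\hat X_{il})_{l\in J_0}$.

The pilot $\check X_{ij}$ is $\check c_j+\operatorname{Ave}_{l\in J_0}\check w_{jl}\hat X_{il}$, truncated to $[-a,a]$.

*Step 2: corrected observations.* We shall build estimates $\xi_{ij}$ of $X^0_{ij}$, called *replicates*. A replicate of level $t$ uses the pilot, the row groups $I_1,\dots,I_t$, and any prescribed $G_t$ column groups. It is defined at the cells whose row and column lie outside all groups used. The replicate of level $0$ is $\check X$.

Let $e_s$ be the mean of all products of $s$ distinct arguments, with $e_0=1$. Given $Q$ replicates of the same level that use disjoint sets of column groups, the corrected observation of order $k$ is

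$$Z_{ij}=\check X_{ij}+\frac{\omega_{ij}}p\Big\{\sum_{s=0}^Q\frac{\partial_z^sS_k(Y_{ij},\check X_{ij})}{s!}\,e_s(\xi^1_{ij}-\check X_{ij},\dots,\xi^Q_{ij}-\check X_{ij})-\check X_{ij}\Big\}. \tag{3}$$

*Step 3: from level $t$ to level $t+1$.* Divide the $G_{t+1}$ prescribed groups into two groups $J_1,J_2$ and $3Q$ sets of $G_t$ groups. These sets give three batches of $Q$ replicates of level $t$. Use one batch each to form corrected observations of order $1$ on $J_1$, on $J_2$, and on the unused columns, which we call *targets*.

On the rows of $I=I_{t+1}$, put $Z'_{ij}=Z_{ij}+\epsilon_i$. Let $\bar Z'_j$ and $\gamma_{lj}$ be the empirical means and covariances of the columns of $Z'$. Define

$$\mathsf Gw=\big(\operatorname{Ave}_{l'\in J_1}\gamma_{ll'}w_{l'}\big)_{l\in J_2},\qquad \gamma_j=(\gamma_{lj})_{l\in J_2}.$$

Let $P$ project onto the first $r+1$ left singular vectors of $\mathsf G$. Let $R$ set to zero the coordinates outside $J_2'=\{l\in J_2:|J_2|P_{ll}\le\log d\}$. For each target $j$, take

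$$\hat w_j\in\operatorname*{argmin}_{\|w\|_\infty\le C_1}\|PR(\mathsf Gw-\gamma_j)\|_{J_2}. \tag{4}$$

Let $\hat c_j$ be $\bar Z'_j-\operatorname{Ave}_{l\in J_1}\hat w_{jl}\bar Z'_l$, truncated at $\pm(a+1)(1+C_1)$. The new replicate is

$$\xi_{ij}=\hat c_j+\operatorname{Ave}_{l\in J_1}\hat w_{jl}Z_{il}. \tag{5}$$

*Step 4: output.* On the block, $\tilde X_{ij}$ is the corrected observation of order $k_j$ built from $Q$ replicates of level $t^*$.

The procedure solves $O(d)$ convex programs and computes $O(1)$ singular value decompositions. It runs in polynomial time, although the number of groups is far too large for practical use.

**Upper bounds.** Let $N^*_{ij}=p^{-1}\omega_{ij}\{S_{k_j}(Y_{ij},X^0_{ij})-X^0_{ij}\}$. These variables are independent and centered, with variances $B_{k_j}(X^0_{ij})/p$.

**Theorem 1.** *Assume **H** 1–3. Uniformly over $X^0\in\mathcal X$ and deterministic matrices $A$,*

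$$\langle A,\tilde X-X^0\rangle-\langle A,N^*\rangle\ \prec\ T^{-1/4}\sigma(A)+\sum_{i,j}|A_{ij}|\,\Lambda^{-(k_j+1)/2}.$$

*Proof.* See Section 4.1. □

Let $J$ be a nonempty set of columns sharing a family with $K+1$ support points. The other columns may be of any type. We study the main effect on $J$, its expected number of observations and its minimax risk:

$$\alpha_J(X)=\operatorname*{Ave}_{i\le m_1,\ j\in J}X_{ij},\qquad n=pm_1|J|,\qquad\mathcal R_J=\inf_{\hat\alpha}\sup_{X\in\mathcal X}\mathbb E_X(\hat\alpha-\alpha_J(X))^2.$$

The corresponding matrix $A$ has $\sigma(A)=n^{-1/2}+n^{-1}$ and $\sum|A_{ij}|=1$. Moreover $\operatorname{Var}\langle A,N^*\rangle\le B_k^*/n$ when $k_j=k$ on $J$. Theorem 1 therefore gives the following bound, achieved by $\alpha_J(\tilde X)$.

**Theorem 2.** *Assume **H** 1–2. For every fixed $1\le k\le K$,*

$$\mathcal R_J^{1/2}\le(1+o(1))(B_k^*/n)^{1/2}+(\log d)^C\Lambda^{-(k+1)/2}.$$

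**Lower bounds.** Both terms in Theorem 2 are needed.

**Theorem 3.** *Assume **H** 1–2.*

*(i) Let $1\le k\le K\wedge(r+1)$. If $k=1$, or if $n/\Lambda^k\to\infty$, then $\mathcal R_J\ge(1-o(1))B_k^*/n$.*

*(ii) If $K\le r$, then $\mathcal R_J\ge c\,\Lambda^{-(K+1)}$.*

*Proof.* See Section 4.2. □

Theorems 2 and 3 together give our main result.

**Corollary 1.** *Under the conditions of Theorem 3(i), if $n\le\Lambda^{k+1}(\log d)^{-C}$ with $C$ large enough, then*

$$\mathcal R_J=(1+o(1))\,\frac{B_k^*}{n}.$$

*Under the conditions of Theorem 3(ii), for every $J$,*

$$c\Big(\frac1n+\frac1{\Lambda^{K+1}}\Big)\le\mathcal R_J\le\frac Cn+\frac{(\log d)^C}{\Lambda^{K+1}}.$$

We do not determine the constant at the transitions $n\approx\Lambda^k$, nor the exact risk when $r$ is smaller than Theorem 3 requires. Our last result explains why **H** 3 includes incoherence.

**Proposition 1.** *Let $J=\{j\}$. Replace $\mathcal X$ by the matrices $\beta_l+L_{il}$, where $L$ has rank at most one and centered columns, and where $\beta$, $L$ and their sum are bounded by $a$. If $K_j<\infty$, the minimax risk of $\alpha_J$ is at least $c$. If column $j$ is Poisson, it is at least $m_1^{-C/\log\log m_1}$.*

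*Proof.* See Section 4.3. □

## 3 Examples

**Multilevel model.** Hospital $h$ has $n_h$ patients, and $\alpha^0_{hj}$ is the mean of column $j$ of $X^0$ over these patients. Suppose that the sub-frame of each hospital satisfies **H** 3, and that $p(n_{\min}\wedge m_2)\ge d^\nu$.

Apply Theorem 1 with $k=1$ to each hospital. The remainder for $\hat\alpha_{hj}$ is $\prec d^{-\nu/4}(pn_h)^{-1/2}$, so $\hat\alpha_{hj}$ is asymptotically normal. By Bernstein's inequality, $|\hat\alpha_{hj}-\alpha^0_{hj}|\le C\sqrt{\log d/(pn_h)}$ for all $h,j$ with probability at least $1-d^{-1}$. If $\alpha^0$ has $s$ nonzero entries, thresholding at this level gives

$$\|\hat\alpha-\alpha^0\|_2^2\le C\,\frac{s\log d}{p\,n_{\min}}.$$

The earlier bound was $sn_{\max}/(pn_{\min})$. For balanced hospitals we obtain, up to the logarithm, the rate available when $L^0$ is known, for every type of variable.

**Log-linear model.** A row or column mean involves $n\le\Lambda^2/T$ observations. It is therefore always estimated at the parametric rate.

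The overall mean behaves differently, and so does the overall effect of a hospital. Take $m_1=m_2=m$, a single family, and $pm=m^\gamma$ with $1/k<\gamma<1/(k-1)$ and $2\le k\le r+1$. Then $n=pm^2$, and Corollary 1 gives Table 1. To compute $B_k$ one may differentiate with respect to the mean. This leaves the span of $b_1,\dots,b_k$ unchanged and produces the orthogonal Hermite, Charlier and Krawtchouk polynomials.

| Variable | $B_k(x)$ | Risk of the overall mean |
|---|---|---|
| Gaussian, unit variance | $1$ | $1/n$ |
| Poisson | $\sum_{l\le k}(l-1)!\,e^{-lx}/l$ | $n^{-1}\sum_{l\le k}(l-1)!\,e^{la}/l$ |
| Binomial, $K\ge k$ trials | $\sum_{l\le k}\dfrac{\{\theta^l-(\theta-1)^l\}^2}{l^2\binom Kl\theta^l(1-\theta)^l}$ | $B_k^*/n$ |
| Binomial, $K<k$ trials | not defined | $(pm)^{-(K+1)}$ |
| Binary | not defined | $(pm)^{-2}=1/(pn)$ |

Table 1: Minimax risks, with $\theta=e^x/(1+e^x)$. The first three are asymptotically exact. The last two hold up to logarithmic factors.

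## 4 Proofs

### 4.1 Proof of Theorem 1

Since $m_1\ge m_2$, we have

$$d^{-1/2}\le(pm_1)^{-1/2}\le\eta\le T^{-1/2},\qquad\eta^2=(Tpm_1)^{-1/2}.$$

We use two moment inequalities for independent centered variables $W_i$ and $q\ge2$. For real variables, Rosenthal's inequality [Johnson, Schechtman and Zinn, 1985] gives

$$\Big\|\sum W_i\Big\|_{L^q}\le Cq\Big\{\Big(\sum\mathbb EW_i^2\Big)^{1/2}+\Big(\sum\mathbb E|W_i|^q\Big)^{1/q}\Big\}\le Cq\Big(\sum\|W_i\|_{L^q}^2\Big)^{1/2}. \tag{6}$$

For matrices of dimensions at most $d$, let $v=\|\sum\mathbb EW_iW_i^\top\|\vee\|\sum\mathbb EW_i^\top W_i\|$. Theorem A.1 of Chen, Gittens and Tropp [2012], after dilation and symmetrization, gives

$$\Big(\mathbb E\Big\|\sum W_i\Big\|^q\Big)^{1/q}\le C(q+\log d)\Big\{v^{1/2}+\big(\mathbb E\max_i\|W_i\|^q\big)^{1/q}\Big\}. \tag{7}$$

Let $N_{ij}$ be the centered version of $p^{-1}\omega_{ij}\pi_{ij}(Y_{ij})$, where the $\pi_{ij}$ are deterministic polynomials of bounded degree with coefficients bounded by $H$. The $Y_{ij}$ are uniformly sub-exponential, so $\mathbb E|N_{ij}|^q\le p^{1-q}(Hq^C)^q$. Also $p^{1-q}\sum|A_{ij}|^q\le\sigma(A)^q$. Therefore (6) gives

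$$\langle A,N\rangle\prec H\sigma(A),\qquad\mathbb E\langle A,N\rangle^2\le CH^2\|A\|_F^2/p. \tag{8}$$

The first lemma describes the random groups and signs.

**Lemma 1.** *Outside an event of probability at most $Ce^{-cm}$, the following hold.*

*(i) Every group has at least half its expected size.*

*(ii) For every row group $I$, $v\in\mathcal V_1$ and $s\in\mathbb R$, we have $\|v\|_\infty+|s|\le C\|v+s(\rho+\epsilon)\|_I$.*

*(iii) Let $J'$ be a column group with at most $m_2/(4G\mu)$ elements removed. For every column $j$ there is $w$ with $\|w\|_\infty\le C_0$ such that $v_j=\operatorname{Ave}_{l\in J'}w_lv_l$ for all $v\in\mathcal V_2$. The analogous statement holds for rows.*

*Proof.* See Appendix A. □

Until the end of the proof we fix groups and signs with these properties, and we work on one block.

**Lemma 2.** $\delta:=\max_{i\notin I_0,\,j\notin J_0}|\check X_{ij}-X^0_{ij}|\prec T^{-1/4}$.

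*Proof.* See Appendix B. □

Let $\mathcal T_t$ be generated by the data in the columns $J_0$ and in the rows $I_0,\dots,I_t$. By construction, a replicate $\xi_{ij}$ of level $t$ is a function of $\mathcal T_t$ and of the data of row $i$ in its own column groups. Put $\bar\xi_{ij}=\mathbb E[\xi_{ij}\mid\mathcal T_t]$. We say that the replicate *has bias $\tau$* if

$$|\bar\xi_{ij}|\le C,\qquad\xi_{ij}-\bar\xi_{ij}\prec T^{-1/2}\ \text{ given }\mathcal T_t,\qquad\bar\xi_{ij}-X^0_{ij}\prec\tau. \tag{9}$$

The constants in conditional statements are deterministic.

**Lemma 3.** *Let $Z$ be given by (3), with replicates of level $t$ and bias $\tau\in[\eta,1]$. Then $Z=X^0+E+V$, where $E$ is $\mathcal T_t$-measurable, $|E_{ij}|\le C$ and $E_{ij}\prec\tau^{k+1}$. Given $\mathcal T_t$, the rows of $V$ are independent and centered, and*

$$\langle A,V\rangle\prec\sigma(A),\quad\mathbb E\langle A,V\rangle^2\le(\log d)^C\frac{\|A\|_F^2}p,\quad\sum_j|V_{ij}|\prec m_2,\quad\sum_jV_{ij}^2\prec\frac{m_2}p. \tag{10}$$

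*If $\tau=\eta$, then also $\langle A,V-N^*\rangle\prec T^{-1/4}\sigma(A)$, where $N^*$ is defined with the same orders.*

*Proof.* See Appendix C. □

**Lemma 4.** *If the replicates of level $t$ have bias $\tau\in[\eta,1]$, then for every row $i$ and every target $j$ in Step 3,*

$$X^0_{ij}-\hat c_j-\operatorname{Ave}_{l\in J_1}\hat w_{jl}X^0_{il}\prec\tau^2+\eta.$$

*Proof.* See Appendix D. □

We show by induction that the replicates of level $t$ have bias $\tau_t=T^{-2^t/4}\vee\eta$. The case $t=0$ is Lemma 2.

In (5), $\hat c_j$ and $\hat w_j$ are bounded and $\mathcal T_{t+1}$-measurable. For $i\notin I_{t+1}$, row $i$ of $V$ has the same law given $\mathcal T_{t+1}$ as given $\mathcal T_t$. Hence

$$\bar\xi_{ij}=\hat c_j+\operatorname{Ave}_{l\in J_1}\hat w_{jl}(X^0_{il}+E_{il}),\qquad\xi_{ij}-\bar\xi_{ij}=\operatorname{Ave}_{l\in J_1}\hat w_{jl}V_{il}.$$

The first quantity is bounded. By Lemmas 3 and 4, its difference from $X^0_{ij}$ is $\prec\tau_t^2+\eta\le2\tau_{t+1}$. The second quantity is $\prec T^{-1/2}$ given $\mathcal T_{t+1}$, by (10). This completes the induction.

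By the choice of $t^*$ we have $\tau_{t^*}=\eta$. Lemma 3 then gives the theorem on one block, and we add the $G^2$ blocks.

It remains to treat the exceptional event of Lemma 1. Its indicator is $\prec d^{-10}$, because $m\ge d^\nu$. The first two bounds in (9) use only the truncations and the group sizes, so $\tilde X_{ij}\prec1/p$ on this event as well. Its contribution is therefore $\prec d^{-8}\sigma(A)$. □

### 4.2 Proof of Theorem 3

Fix $x\in(-a,a)$ and an integer $\ell\le r+1$. Let $t^0=(0,1,\dots,\ell-1)$, indexed by $\mathbb Z_\ell$. For $t\in\mathbb R^{\ell}$, put $t^{(j)}=t$ if $j\in J$, and $t^{(j)}=t^0$ otherwise. Draw independent uniform labels $u_i,v_j\in\mathbb Z_\ell$. For a scale $\kappa\to0$, set

$$X_{ij}=x+\kappa\,t^{(j)}_{u_i+v_j}.$$

Let $\mathbb P_t$ be the law of the observed data, averaged over the labels. Let $\mathbb Q_t$ be the law with independent cells and the same marginals. Write $M_l(t)=\operatorname{Ave}_bt_b^l$. The Jacobian of $(M_1,\dots,M_\ell)$ at $t^0$ is a nonzero multiple of a Vandermonde determinant, so this map is a local diffeomorphism.

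**Lemma 5.** *The following hold uniformly over $t$ in a fixed neighborhood of $t^0$.*

*(i) $X\in\mathcal X$ with probability tending to one.*

*(ii) $\mathbb E\{\alpha_J(X)-x-\kappa M_1(t)\}^2\le C\kappa^2/n$.*

*(iii) If $\Lambda\kappa^2\le c$, then $\chi^2(\mathbb P_t\,\|\,\mathbb Q_t)\le C\Lambda^2\kappa^4$. If $\ell=1$, then $\mathbb P_t=\mathbb Q_t$.*

*Proof.* See Appendix E. □

**Proof of (i).** Take $\ell=k$. Choose $\kappa\to0$ with $n\kappa^{2k}\to\infty$ and, if $k\ge2$, with $\Lambda\kappa^2\to0$. The assumption makes this possible. Let $\lambda$ be the first column of $\Gamma_k(x)^{-1}$ and $B=B_k(x)$, so that $\lambda_1=\lambda^\top\Gamma_k(x)\lambda=B$.

Fix $D>0$. For $|\theta|\le D/\sqrt n$, define $t(\theta)$ near $t^0$ by

$$\kappa^l\{M_l(t(\theta))-M_l(t^0)\}=l!\,\lambda_l\,\theta,\qquad1\le l\le k.$$

Then $t(\theta)\to t^0$ uniformly, and $\|t'(\theta)\|_\infty\le C\kappa^{-k}$.

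Under $\mathbb Q_{t(\theta)}$, an observed cell in the columns $J$ has density $q_\theta=\operatorname{Ave}_bp_{x+\kappa t_b(\theta)}$. Expanding $\partial_zp_z$ around $z=x$ to order $k-1$ gives

$$\frac{\partial_\theta q_\theta(y)}{p_x(y)}=\sum_{l=1}^k\lambda_lb_l(y,x)+O\big(\kappa(1+|y|)^{k+1}e^{C\kappa|y|}\big),\qquad\Big|\log\frac{q_\theta(y)}{p_x(y)}\Big|\le C\kappa(1+|y|).$$

By dominated convergence, the Fisher information of $\mathbb Q_{t(\theta)}$ is $n(B+o(1))$, uniformly in $\theta$.

The function $\psi(\theta)=x+\kappa M_1(t(\theta))$ is affine with slope $B$. Give $\theta$ the squared cosine prior on its interval, whose information is $\pi^2n/D^2$. By the van Trees inequality [Gill and Levit, 1995], the Bayes risk of any estimator of $\psi(\theta)$ under $\mathbb Q_{t(\theta)}$ is at least

$$\frac1n\cdot\frac{B^2}{B+o(1)+\pi^2/D^2}. \tag{11}$$

Now let $\hat\alpha$ have maximal risk $\mathcal R$ on $\mathcal X$, and let $\tilde\alpha$ be its projection onto the range of $\psi$. The loss $n(\tilde\alpha-\psi(\theta))^2$ is at most $4B^2D^2$. By Lemma 5(iii) and (i), its expectation changes by $o(1)$ if we replace $\mathbb Q_{t(\theta)}$ by $\mathbb P_{t(\theta)}$ and restrict to $X\in\mathcal X$. By Lemma 5(ii), the resulting expectation is at most $(\sqrt{n\mathcal R}+o(1))^2$.

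Comparing with (11) and letting $D\to\infty$ gives $\liminf n\mathcal R_J\ge B_k(x)$. We conclude by taking the supremum over $x$.

**Proof of (ii).** If $n\le\Lambda^{K+1}$, the claim follows from (i) with $k=1$. Assume $n>\Lambda^{K+1}$ and take $\ell=K+1$. For $1\le l\le K$, let

$$f_l(z)=\mathbb E_z\Big[l!\sum_{l'=1}^K(\Gamma_K(x)^{-1})_{ll'}\,b_{l'}(Y,x)\Big].$$

As in (2), $f_l(x+s)=s^l+c_ls^{K+1}+O(s^{K+2})$ for some numbers $c_l$. The constant function and $b_1,\dots,b_K$ span all functions on the support of $h$. A mixture of the $P_z$ is therefore determined by the means of $f_1,\dots,f_K$ under the mixing law.

We first choose $x$ so that $c_1\ne0$. Let $\mathcal D=\prod_y(\partial_z-y)$, where $y$ runs over the support. This operator annihilates $e^{g(z)}$ and $e^{g(z)}f_1(z)$, since both are combinations of the $e^{zy}$. Applying it to $e^{g(z)}\{f_1(z)-(z-x)\}$ at $z=x$ gives

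$$(K+1)!\,c_1e^{g(x)}=-\sum_yh(\{y\})\,e^{xy}\prod_{y'\ne y}(y-y').$$

The right side is a nonzero exponential sum, so it has finitely many real zeros. We take $x$ different from all of them.

The map

$$\Psi_\kappa(t)=\Big(\big(\kappa^{-l}\operatorname{Ave}_bf_l(x+\kappa t_b)\big)_{l\le K},\ M_{K+1}(t)\Big)$$

extends smoothly to $\kappa=0$, where it equals $(M_1,\dots,M_{K+1})$. Fix a small $\theta>0$. By the implicit function theorem, for all small $\kappa$ there is $t$ in the neighborhood of Lemma 5 with $\Psi_\kappa(t)=\Psi_\kappa(t^0)+(0,\dots,0,\theta)$. The first $K$ coordinates show that the two mixtures coincide. The first coordinate, with the expansion of $f_1$, gives the difference of their means:

$$\mathbb Q_t=\mathbb Q_{t^0},\qquad\Delta:=\kappa|M_1(t)-M_1(t^0)|=|c_1|\theta\kappa^{K+1}+O(\kappa^{K+2}). \tag{12}$$

Take $\kappa^2=c/\Lambda$ with $c$ small. By Lemma 5(iii), $\mathbb P_t$ and $\mathbb P_{t^0}$ are at total variation distance at most $1/2$. By Lemma 5(ii) and $n>\Lambda^{K+1}$, under each prior $\alpha_J(X)$ lies within $\Delta/4$ of its center with probability tending to one.

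Given an estimator with maximal risk $\mathcal R$, consider the test that selects the nearest center. The sum of its two error probabilities is at most $32\mathcal R/\Delta^2+o(1)$. This sum is at least $1/2$, so $\mathcal R\ge c\Delta^2\ge c\Lambda^{-(K+1)}$. □

### 4.3 Proof of Proposition 1

Draw the entries of column $j$ of $X$ independently from one of two laws, supported in a subinterval of $[-a,a]$ of length at most $a$. Set the other columns to zero. Then $X$ belongs to the stated class, and $\alpha_J(X)$ is within $O_{\mathbb P}(m_1^{-1/2})$ of the mean of the law. It suffices to choose the two laws and apply the test used above.

If $K_j<\infty$, take the uniform laws on the points $x+\kappa t_b$ and on the points $x+\kappa t^0_b$ from (12), with $\kappa$ small and fixed. They give the same data distribution and have different means.

In the Poisson case, let $\ell=\lceil2\log m_1/\log\log m_1\rceil$ and $s=(e^{a/2}-1)/\ell$. Put mass $2^{1-\ell}\binom\ell l$ at $\log(1+ls)$, for even $l\le\ell$ in one law and odd $l\le\ell$ in the other. Differences between the two laws are finite differences of order $\ell$ in the intensity. Their means thus differ by at least $2^{1-\ell}s^\ell(\ell-1)!\,e^{-a\ell/2}\ge e^{-C\ell}$.

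The $\ell$-th derivative of the Poisson probabilities with respect to the intensity has $\ell_1$ norm at most $2^\ell$. The two mixtures are therefore at total variation distance at most $s^\ell=o(1/m_1)$, and the two data distributions are at distance $o(1)$. □

## A Proof of Lemma 1

Let $u_j$ collect the $j$-th coordinates of a basis of $\mathcal V_2$, normalized so that $\operatorname{Ave}_ju_ju_j^\top=\mathrm{Id}$. By **H** 3, $\|u_j\|_2^2\le\mu$. Apply Hoeffding's inequality to each entry of the sum of the $u_ju_j^\top/m_2$ over a group. With probability at least $1-Ce^{-cm}$, this sum is $\succeq\mathrm{Id}/(2G)$ for every group. Testing on the constant vector of $\mathcal V_2$ gives (i).

After the permitted removals, $\Sigma=\operatorname{Ave}_{l\in J'}u_lu_l^\top\succeq\mathrm{Id}/(4G)$. The weights $w_l=u_l^\top\Sigma^{-1}u_j$ then prove (iii). Rows are treated in the same way.

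For (ii), append $\rho_i+\epsilon_i$ to the corresponding vectors for $\mathcal V_1$. The quadratic form $m_1^{-1}\sum_{i\in I}\{v_i+s(\rho_i+\epsilon_i)\}^2$ has expectation

$$G^{-1}\{\operatorname{Ave}(v+s\rho)^2+s^2\}\ge c\,(\operatorname{Ave}v^2+s^2).$$

By Hoeffding's inequality again, the form is at least half its expectation, with the same probability. Incoherence gives (ii).

## B Proof of Lemma 2

Put $N_{ij}=p^{-1}\omega_{ij}Y_{ij}-g_j'(X^0_{ij})$. Let $|\cdot|$ be the root mean square over the cells being fitted. Since $c\le\bar g_j''\le C$, the minimizer $\hat x$ and any feasible $x$ satisfy

$$|\hat x-X^0|^2\le C|x-X^0|^2+C\big|\operatorname{Ave}N_{ij}(\hat x_{ij}-x_{ij})\big|. \tag{13}$$

On $I_0\times J_0$, the matrix $X^0$ is feasible because its rank is at most $r+2$. By (7), $\|N\|\prec\sqrt{m_1/p}$. Trace duality in (13) then gives $|\hat X-X^0|\prec T^{-1/4}$.

Consider the fit of column $j$. Lemma 1(iii) gives feasible $(c,w)$ with $X^0_{ij}=c+\operatorname{Ave}_{l\in J_0}w_lX^0_{il}$ for all $i$. For this choice, the first term in (13) is $\prec T^{-1/2}$. The second is at most

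$$C|\operatorname{Ave}_iN_{ij}|+C\max_l|\operatorname{Ave}_iN_{ij}\hat X_{il}|\prec T^{-1/2},$$

by (8) and the independence of $\hat X$ and column $j$. Hence the vector

$$i\mapsto X^0_{ij}-\check c_j-\operatorname{Ave}_{l\in J_0}\check w_{jl}X^0_{il}$$

has $\|\cdot\|_{I_0}$ norm $\prec T^{-1/4}$. It belongs to $\mathcal V_1$, because $\operatorname{Ave}\check w_j=1$ cancels $\rho$. By Lemma 1(ii), its maximum norm is also $\prec T^{-1/4}$.

The same use of (13) for row $i$ gives $\|\hat X_{i\cdot}-X^0_{i\cdot}\|_{J_0}\prec T^{-1/4}$. Since $\check w_j$ is bounded, these two bounds prove the lemma.

## C Proof of Lemma 3

Let $\mathcal G$ be generated by $\mathcal T_t$ and the data in the column groups used by the replicates. Set

$$E=\mathbb E[Z\mid\mathcal T_t]-X^0,\qquad F=\mathbb E[Z\mid\mathcal G]-\mathbb E[Z\mid\mathcal T_t],\qquad N=Z-\mathbb E[Z\mid\mathcal G],$$

and $V=F+N$. Given $\mathcal T_t$, row $i$ of $F$ and of $N$ depends only on the data in row $i$. This gives the independence of the rows.

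Fix a cell. Write $x=X^0_{ij}$ and $\phi(z)=\mathbb E_xS_k(Y,z)$. By (2), $\phi(x)=x$ and $\phi^{(s)}(x)=0$ for $1\le s\le k$. Let $\Phi$ be the Taylor polynomial of degree $Q$ of $\phi$ at $\check X_{ij}$. The expression

$$\sum_{s=0}^Q\frac{\Phi^{(s)}(z)}{s!}\,e_s(\xi^1-z,\dots,\xi^Q-z)$$

does not depend on $z$, because it is the unique symmetric multi-affine function of $(\xi^1,\dots,\xi^Q)$ that equals $\Phi$ on the diagonal. At $z=\check X_{ij}$ it equals $\mathbb E[Z_{ij}\mid\mathcal G]$. Evaluating it at $z=x$ and using Taylor's formula gives

$$E_{ij}+F_{ij}=\sum_{s=0}^Qc_s\,e_s(\xi^1-x,\dots,\xi^Q-x). \tag{14}$$

Here the $c_s$ are $\mathcal T_t$-measurable and bounded by $C$. For $s\le k$ they satisfy $|c_s|\le C\delta^{Q+1-k}\prec\eta^{\bar k+1}$, by Lemma 2 and the choice of $Q$.

The replicates are independent given $\mathcal T_t$. Thus $E_{ij}$ is the right side of (14) with each $\xi^l$ replaced by $\bar\xi^l$. By (9), $|E_{ij}|\le C$ and $E_{ij}\prec\tau^{k+1}$. Moreover $F_{ij}\prec T^{-1/2}$ given $\mathcal T_t$. Consequently,

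$$\sum_jA_{ij}F_{ij}\prec T^{-1/2}\sum_j|A_{ij}|\le\|A_{i\cdot}\|_2/\sqrt p.$$

Summing over the rows with (6) gives $\langle A,F\rangle\prec\|A\|_F/\sqrt p$.

Given $\mathcal G$, the matrix $N$ has the form considered in (8), with a coefficient bound $H\prec1$. This proves the first two bounds in (10). The last two follow from $\sum_j\omega_{ij}\prec pm_2$ and $|V_{ij}|\le H'(1+\omega_{ij}/p)$, where $H'\prec1$ is common to all cells.

Finally, let $\tau=\eta$. Then $\xi^l-x\prec T^{-1/2}$, and (14) gives $F_{ij}\prec T^{-1}$ because $k+1\ge2$. Applying (6) given $\mathcal T_t$, followed by Minkowski's inequality, gives $\langle A,F\rangle\prec T^{-1/2}\sigma(A)$.

Also $\check X_{ij}-x\prec T^{-1/4}$ and $\xi^l-\check X_{ij}\prec T^{-1/4}$. The braces in (3) therefore differ from $S_k(Y_{ij},x)-x$ by a polynomial in $Y_{ij}$ whose coefficients are $\mathcal G$-measurable and $\prec T^{-1/4}$. By (8), $\langle A,N-N^*\rangle\prec T^{-1/4}\sigma(A)$.

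## D Proof of Lemma 4

In this appendix, $\mathbb R^I$, $\mathbb R^{J_1}$ and $\mathbb R^{J_2}$ carry the inner product $\langle u,v\rangle=\operatorname{Ave}uv$. The symbol $|\cdot|$ denotes the associated vector and operator norms, and a single subscript denotes a column restricted to $I$. Column indices range over $J_1$, $J_2$ and the targets.

Let $X'_{ij}=X^0_{ij}+\epsilon_i$ and $D=Z-X^0$. Let $\mathcal W$ be the restriction to $I$ of $\mathcal V_1+\mathbb R(\rho+\epsilon)$. This space has dimension at most $r+2$, and it contains the constants and all columns of $X'$. By Lemma 1(ii), its unit vectors have bounded entries. Let $\Pi$ be the projector onto $\mathcal W$.

Let $\zeta\ge\eta$ be the smallest number with the following three properties.

- (a) $|\Pi D_j|\le\zeta$ for every column $j$.
- (b) The operator $w\mapsto(\operatorname{Ave}_{l'\in J_1}\langle D_l,D_{l'}\rangle w_{l'})_{l\in J_2}$ has norm at most $\zeta^2$.
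- (c) $|PR(\langle D_l,D_j\rangle)_{l\in J_2}|\le\zeta^2$ for every target $j$.

We show that the error in Lemma 4 is at most $C\zeta$, and then that $\zeta\prec\tau^2+\eta$.

**Deterministic bound.** Let $x_j$ and $z_j$ be the centered versions of $X'_j$ and $\Pi Z'_j$. They lie in a space of dimension at most $r+1$, and $|z_j-x_j|\le\zeta$. We have

$$\gamma_{lj}=\langle z_l,z_j\rangle+\langle D_l,D_j\rangle-\langle\Pi D_l,\Pi D_j\rangle.$$

Define $\mathsf A_sw=\operatorname{Ave}_{l\in J_s}w_lz_l$ for $s=1,2$. By (a)–(c), and because $\mathsf A_2^*\mathsf A_1$ has rank at most $r+1$,

$$|\mathsf G-\mathsf A_2^*\mathsf A_1|\le2\zeta^2,\qquad|(\mathrm{Id}-P)\mathsf G|\le2\zeta^2,\qquad|PR(\gamma_j-\mathsf A_2^*z_j)|\le2\zeta^2. \tag{15}$$

Centering removes $\beta_j$, so each coordinate of $j\mapsto x_j$ belongs to $\mathcal V_2$. Also $|J_2\setminus J_2'|\le(r+1)m_2/\log d$. Lemma 1(iii) therefore applies to $J'=J_1$ and to $J'=J_2'$. For every column $l$, it gives $w$ such that

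$$\|w\|_\infty\le C_0,\qquad|z_l-\operatorname{Ave}_{l'\in J'}w_{l'}z_{l'}|\le(1+C_0)\zeta. \tag{16}$$

Let $\Sigma=\mathsf A_1\mathsf A_1^*+\zeta^2\mathrm{Id}$. By (16) with $J'=J_1$, we have $|\Sigma^{-1/2}z_l|\le1+2C_0$ for all $l$. Fix a target $j$ and put $w^*=\mathsf A_1^*\Sigma^{-1}z_j$. Its entries are $\langle z_l,\Sigma^{-1}z_j\rangle$, so it is feasible in (4). Moreover,

$$|\mathsf A_2^*(z_j-\mathsf A_1w^*)|=\zeta^2|\mathsf A_2^*\Sigma^{-1}z_j|\le C_1\zeta^2. \tag{17}$$

By (15), the objective in (4) is at most $C\zeta^2$ at $w^*$, and hence at $\hat w_j$.

Put $e=z_j-\mathsf A_1\hat w_j$ and $v=\mathsf A_2^*e$. The last bound and (15) give $|PRv|\le C\zeta^2$. By (15) and (17), $v$ is within $C\zeta^2$ of $\mathsf G(w^*-\hat w_j)$, so $|(\mathrm{Id}-P)v|\le C\zeta^2$. Hence

$$|Rv|^2=\langle v,PRv\rangle+\langle(\mathrm{Id}-P)v,Rv\rangle\le C\zeta^2|v|.$$

Let $\chi=\max_l|\langle z_l,e\rangle|$. Then $|v|\le\chi$ and $|e|^2\le(1+C_1)\chi$. By (16) with $J'=J_2'$,

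$$\chi\le C|Rv|+C\zeta|e|\le C\zeta\sqrt\chi.$$

It follows that $\chi\le C\zeta^2$ and $|e|\le C\zeta$.

Let $f_i$ be the error in Lemma 4, and let $s=1-\operatorname{Ave}\hat w_j$. Then $f=u+s\rho$ for some $u\in\mathcal V_1$. On $I$,

$$u+s(\rho+\epsilon)=X'_j-\hat c_j-\operatorname{Ave}_{l\in J_1}\hat w_{jl}X'_l.$$

The centered part of this vector is within $C\zeta$ of $e$. Its mean is at most $C\zeta$ in absolute value by (a), since truncating $\hat c_j$ can only reduce that error. Lemma 1(ii) gives $\|u\|_\infty+|s|\le C\zeta$, and so $\|f\|_\infty\le C\zeta$.

**Bound on $\zeta$.** Write $D=E+V$ as in Lemma 3, and let $\bar E=\max|E_{ij}|\prec\tau^2$. We work given $\mathcal T_t$. The parts of $V$ on $J_1$, on $J_2$ and on the targets are then independent, because they use disjoint sets of columns.

By (10), $\langle u,V_j\rangle\prec\eta\|u\|_\infty$ for any fixed $u\in\mathbb R^I$. Taking an orthonormal basis of $\mathcal W$ bounds the quantity in (a) by $\bar E+\eta$, in the sense of $\prec$. Taking the columns of $E$ gives

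$$\max_{l,j}|\langle D_l,D_j\rangle-\langle V_l,V_j\rangle|\prec\bar E^2+\bar E\eta.$$

We may therefore replace $D$ by $V$ in (b) and (c).

For (b), apply (7) to the matrices $W_i=V_{i,J_2}V_{i,J_1}^\top$, $i\in I$, which are independent and centered. By (10) and the independence of the two factors, the variance parameter is at most $(\log d)^Cm_1m_2/p^2$, and $\max_i\|W_i\|\prec m_2/p$. Thus $\|\sum W_i\|\prec\sqrt{m_1m_2}/p$. Dividing by $|I|\sqrt{|J_1||J_2|}$ shows that the operator in (b) has norm $\prec\eta^2$.

For (c), let $\varphi$ be one of $r+1$ orthonormal vectors spanning the range of $P$. By the definition of $J_2'$, $\|R\varphi\|_\infty\le\sqrt{\log d}$. The corresponding coordinate in (c) is $\langle y,V_j\rangle$, where $y_i=\operatorname{Ave}_{l\in J_2}(R\varphi)_lV_{il}$.

Applying (7) and (10) to the rows of $V_{I\times J_2}$ gives $\|V_{I\times J_2}\|\prec\sqrt{m_1/p}$, so $|y|\prec T^{-1/2}$. The third bound in (10) gives $\|y\|_\infty\prec1$. Since $V_j$ is independent of $y$, the first bound in (10) yields

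$$\langle y,V_j\rangle\prec(Tpm_1)^{-1/2}+(pm_1)^{-1}\le2\eta^2.$$

Combining the three bounds gives $\zeta\prec\tau^2+\eta$.

## E Proof of Lemma 5

(i) With probability tending to one, every label has frequency at least $1/(2\ell)$ among the rows and among the columns. We work on this event. Let $\varphi^{(j)}$ and $\varphi^0$ be the centered versions of $t^{(j)}$ and $t^0$. Then $X$ is a column effect plus $L_{ij}=\kappa\varphi^{(j)}_{u_i+v_j}$, and $\|X\|_\infty\le a$ for small $\kappa$.

Take for $\mathcal V_1$ the functions of the label $u_i$. This space has dimension $\ell$ and incoherence constant at most $2\ell$. Take for $\mathcal V_2$ the vectors

$$j\mapsto c_*+\sum_bc_b\,\varphi^{(j)}_{b+v_j},\qquad\sum_bc_b=0,$$

which form a space of dimension at most $\ell$.

Let $f(v)=c_*+\sum_bc_b\varphi^0_{b+v}$. All nontrivial Fourier coefficients of $\varphi^0$ are nonzero, so $\sum|c_b|\le C\|f\|_\infty$. For $t$ close enough to $t^0$, the displayed vector thus differs from $(f(v_j))_j$ by at most $\|f\|_\infty/10$ in each coordinate. The ratio of its squared maximum to its mean square is at most $2\ell(11/9)^2\le3\ell\le\mu$.

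(ii) The variables $u_i+v_j$ are uniform and pairwise independent. Hence $\alpha_J(X)$ has mean $x+\kappa M_1(t)$ and variance at most $C\kappa^2/(m_1|J|)\le C\kappa^2/n$.

(iii) The case $\ell=1$ is immediate. In general, let $P^b_j=P_{j,x+\kappa t^{(j)}_b}$, $\bar P_j=\operatorname{Ave}_bP_j^b$ and $f_{jb}=dP^b_j/d\bar P_j-1$. Define $c_j(b,b')=\int f_{jb}f_{jb'}\,d\bar P_j$. Since $\sum_bf_{jb}=0$, the function $c_j$ has mean zero on $\mathbb Z_\ell^2$.

For two members of an exponential family, $\chi^2(P_z\|P_{z'})=e^{g(2z-z')-2g(z)+g(z')}-1$. Convexity of the divergence and the Cauchy–Schwarz inequality therefore give $|c_j|\le C\kappa^2$.

Combine two independent copies of the labels into independent uniform variables $\mathbf u_i,\mathbf v_j\in\mathbb Z_\ell^2$. Put $F(\mathbf u)=p\sum_jc_j(\mathbf u+\mathbf v_j)$, which has mean zero in $\mathbf u$. Using $1+s\le e^s$, and then Hoeffding's lemma given the $\mathbf v_j$, we get

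$$1+\chi^2(\mathbb P_t\|\mathbb Q_t)=\mathbb E\prod_{i,j}\{1+pc_j(\mathbf u_i+\mathbf v_j)\}\le\mathbb E\exp\Big(\sum_iF(\mathbf u_i)\Big)\le\mathbb E\exp\big(m_1\|F\|_\infty^2/2\big).$$

Each $F(\mathbf u)$ is a sum of $m_2$ independent centered terms bounded by $Cp\kappa^2$. With $\lambda=C^2\Lambda^2\kappa^4$, Hoeffding's inequality gives $\mathbb P(m_1\|F\|_\infty^2/2>s)\le2\ell^2e^{-s/\lambda}$. Integrating this tail, for $\lambda\le1/2$,

$$\chi^2(\mathbb P_t\|\mathbb Q_t)\le\frac{2\ell^2\lambda}{1-\lambda}\le C\Lambda^2\kappa^4.\qquad\square$$
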